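# Off-Policy Policy Optimization with Density-Ratio Correction: The Optimal Bias, With and Without Invertibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close to a stationary policy one can get from offline transitions, when density ratios and value functions are approximated by linear classes with errors $\delta_w$ and $\delta_Q$. Huang and Jiang (2022) obtain the rate $O(\epsilon^{-3})$ with a bias bound of order at least $\delta_w+\delta_Q$, assuming that a temporal-difference matrix is invertible for every policy. We remove this assumption and reduce the bias to $\tilde O(\delta_w+\delta_Q\sqrt{\delta_w})$, at the rate $\tilde O(\epsilon^{-3})$. With the assumption, we reduce the bias to $O(\delta_w\sqrt{\delta_Q}+\delta_Q\sqrt{\delta_w})$. Lower bounds against all algorithms show that the first bias is optimal up to logarithms and the second up to constants.

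## 1 INTRODUCTION

Offline data do not follow the distribution of the policy being optimized. A standard correction learns a density ratio $w$ and a value function $Q$ through the Lagrangian

$$
\mathcal L(\theta,w,Q)=(1-\gamma)\mathbb E_{s_0\sim\nu_0}[Q(s_0,\pi_\theta)]+\mathbb E_\mu\big[w(s,a)\big(r+\gamma Q(s',\pi_\theta)-Q(s,a)\big)\big]. \tag{1}
$$

Huang and Jiang (2022) add quadratic regularizers to (1) and take $w$ and $Q$ linear in given features. Their main result (Theorem 4.3) states that $O(\epsilon^{-3})$ stochastic gradient evaluations give a policy whose return $J$ satisfies

$$
\mathbb E\|\nabla J(\hat\theta)\|\le\epsilon+\epsilon_{reg}+\epsilon_{func}+\epsilon_{data}. \tag{2}
$$

This guarantee has three limitations.

- It requires a temporal-difference (TD) matrix $M_\theta$ to be uniformly invertible over all policies. Its authors list weakening this condition as an open question.
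- Making $\epsilon_{reg}\le\epsilon$ requires regularization weights $O(\epsilon)$. Their complexity bound is cubic in the condition number, so it then becomes at least of order $\epsilon^{-6}$.
- The bias is first order in both approximation errors. Let $\delta_w$ and $\delta_Q$ be the largest $L_2(\mu)$ distances from the true ratios and values to the linear classes. Their Proposition C.2 and Lemma C.4 give $\delta_w+\delta_Q=O(\epsilon_{reg}+\epsilon_{func})$.

We address all three, with the following contributions.

**The Optimal Bias.** In large state spaces, every algorithm suffers a bias $\Omega(\delta_w\sqrt{\delta_Q}+\delta_Q\sqrt{\delta_w})$, even if $M_\theta$ is well conditioned. Without that condition it also suffers $\Omega(\delta_w)$, even if $\delta_Q=0$ (Theorem 3.3).

**First Strategy: LS-Track.** Under invertibility, an unregularized least-squares method attains the first lower bound with $O(\epsilon^{-3})$ evaluations (Theorem 4.2). The bias vanishes if either class is well specified. If both errors equal $\delta$, it is $\delta^{3/2}$ in place of $\delta$.

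**Second Strategy: CC-Track.** Our main result (Theorem 5.2) assumes nothing about $M_\theta$. With $\tilde O(\epsilon^{-3})$ evaluations it guarantees

$$
\mathbb E\|\nabla J(\hat\theta)\|=\tilde O\big(\epsilon+\delta_w+\delta_Q\sqrt{\delta_w}\big).
$$

The method completes the critic class with polylogarithmically many bounded functions, which it constructs from the data.

Both strategies read each record once. A dataset of size $n$ therefore supports $\epsilon=\tilde O(n^{-1/3})$, whatever the dimension of $\theta$, and no separate generalization term appears.

### 1.1 Related works

**Off-policy gradients.** The double robustness of (1) as a value estimate is well known (Tang et al., 2020). Kallus and Uehara (2020) and Xu et al. (2021) obtain doubly robust gradients by also learning the derivatives of the ratio and of the value. Their biases depend on the errors of four learned functions, and the rate of Xu et al. is $O(\epsilon^{-4})$. Lemma 3.1 is a form of their error identity.

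Tosatto et al. (2022) show that the TD fixed point gives an exact gradient when $\delta_Q=0$ and the TD matrix is invertible. This is the population version of one endpoint of Theorem 4.2. Ni et al. (2022) assume Bellman completeness, and A. Huang and Jiang (2024) estimate occupancy gradients with regression oracles.

**Evaluation without completeness.** Kolter (2011) stabilizes TD by reweighting the data. Van der Laan and Kallus (2026a,b) show that ratio realizability suffices to evaluate a fixed policy, and that occupancy weighting restores the contraction of fitted Q-evaluation. CC-Track also uses occupancy weighting. Its additional task is to make the Bellman residual nearly orthogonal to every directional derivative of the ratio while the policy moves.

**Lower bounds.** Perdomo et al. (2022) and Amortila et al. (2023) study invertibility and misspecification in linear value estimation. Our hard instances hide latent states in large blocks, as in Foster et al. (2022). The second instance adapts the exponential aggregation gap of Jia et al. (2024).

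**Borrowed tools.** The actor uses the SPIDER estimator (Fang et al., 2018), applied to inner moments as in Zhang and Xiao (2019), with importance weights as in Papini et al. (2018). The determinant argument comes from barycentric spanners (Awerbuch and Kleinberg, 2008). Testing against signs comes from Scheffé estimation (Devroye and Lugosi, 2001).

Table 1 in the Appendix compares the guarantees.

## 2 PRELIMINARY

### 2.1 Markov Decision Process

The MDP has a finite state-action space $\mathcal X=\mathcal S\times\mathcal A$ of arbitrary size, rewards in $[0,1]$ with mean $r(x)$, discount $\gamma$ and initial distribution $\nu_0$. Policies $\pi_\theta$ are indexed by $\theta\in\mathbb R^d$.

The data are i.i.d. *records* $(x,\hat r,s',s_0)$. Here $x\sim\mu$, the reward $\hat r$ and next state $s'$ follow the MDP, and $s_0\sim\nu_0$ is independent. The distribution $\mu$ is unknown. An *evaluation* reads one new record and makes $O(1)$ calls to the policy, each of which samples an action or returns a probability or a score. Our expectations are over both the data and the algorithm.

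Write $\langle f,g\rangle=\mathbb E_\mu[fg]$ and $\|f\|_\mu^2=\langle f,f\rangle$. For a weight function $\omega>0$, write $\|f\|_\omega^2=\langle\omega,f^2\rangle$. Brackets of vector-valued functions are taken entrywise, and $\|\cdot\|$ is the Euclidean norm of all entries. Define

$$
(P_\theta f)(x)=\mathbb E[f(s',\pi_\theta)\mid x],\qquad A_\theta=I-\gamma P_\theta,\qquad \nu_\theta(f)=\mathbb E[f(s_0,\pi_\theta)],
$$

where $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$. Let $Q^\theta$ be the action-value function and $J(\theta)=\nu_\theta(Q^\theta)$. Let $d^\theta$ be the normalized discounted occupancy and $w^\theta=d^\theta/\mu$, with $0/0=0$.

We are given features $\phi_w:\mathcal X\to\mathbb R^{k_w}$ and $\phi_Q:\mathcal X\to\mathbb R^{k_Q}$ of norm at most one. With $\Pi_w,\Pi_Q$ the $L_2(\mu)$ projections onto their spans, put

$$
\delta_w=\sup_\theta\|(I-\Pi_w)w^\theta\|_\mu,\qquad \delta_Q=\sup_\theta\|(I-\Pi_Q)Q^\theta\|_\mu .
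$$

The algorithms do not know these two numbers.

### 2.2 Assumptions

**Assumption A (Smooth policies).** Each $\log\pi_\theta(a|s)$ is twice differentiable in $\theta$. Its gradient $\psi_\theta(s,a)$ has norm at most $G$, and its Hessian has operator norm at most $H$.

**Assumption B (Nondegenerate features).** $\mathbb E_\mu[\phi_w\phi_w^\top]\succeq vI$ and $\mathbb E_\mu[\phi_Q\phi_Q^\top]\succeq vI$ for some $v>0$.

**Assumption C (Coverage).** $d^\theta\le C\mu$ for all $\theta$.

Only the first strategy uses the next assumption.

**Assumption D (Invertibility).** For all $\theta$, the matrix $M_\theta=\langle\phi_w,A_\theta\phi_Q^\top\rangle$ is square with least singular value at least $v_M>0$. Also, the normalized occupancy of $\pi_\theta$ started from $\mu$ is at most $C\mu$.

Together, A–D are the assumptions of Huang and Jiang (2022), with the matrix conditions stated for $\mu$ instead of the empirical distribution. We take $G,H,C\ge1$. Taking traces in Assumption B gives $k_w,k_Q\le1/v$.

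The symbol $\lesssim$ hides a polynomial in $G,H,C,1/v,1/(1-\gamma)$, and in $1/v_M$ when D is assumed. The symbol $\lessapprox$ also hides a polynomial in $\log(1/\epsilon)$. Neither hides any dependence on $d$ or $|\mathcal X|$. Throughout, $\epsilon\le\epsilon_0$ for a sufficiently small threshold with $1/\epsilon_0\lesssim1$.

### 2.3 Useful Properties

A dot denotes differentiation in $\theta$ along an arbitrary unit vector $z$.

**Property 2.1.** Under Assumptions A and C:

(a) $A_\theta Q^\theta=r$, and $\langle w^\theta,A_\theta f\rangle=(1-\gamma)\nu_\theta(f)$ for every $f$.

(b) $\|\dot Q^\theta\|_\infty,\ \|\ddot Q^\theta\|_\infty,\ \|\dot w^\theta\|_\mu,\ \|\ddot w^\theta\|_\mu,\ |\dot J|,\ |\ddot J|\lesssim1$.

(c) Pointwise, $|\dot P_\theta f|\le GP_\theta|f|$ and $|(P_{\theta'}-P_\theta)f|\le(e^{G\|\theta'-\theta\|}-1)P_\theta|f|$.

The proof is in Appendix A.

## 3 THE BIASED STATIONARY POINTS

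The error in the gradient of (1) has an exact expression.

**Lemma 3.1.** Fix $w,Q$ and put $\Delta_w=w-w^\theta$ and $\Delta_Q=Q-Q^\theta$. Then

$$
\dot{\mathcal L}(\theta,w,Q)-(1-\gamma)\dot J(\theta)=\langle\dot w^\theta,A_\theta\Delta_Q\rangle+\langle\Delta_w,A_\theta\dot Q^\theta\rangle+\gamma\langle\Delta_w,\dot P_\theta\Delta_Q\rangle. \tag{3}
$$

At a saddle point over the two linear classes, the components of $\dot w^\theta$ and $\dot Q^\theta$ inside those classes drop out of (3). The remaining components are small automatically, by Landau's classical interpolation argument.

**Lemma 3.2.** Under Assumptions A–C, $\|(I-\Pi_w)\dot w^\theta\|_\mu\lesssim\sqrt{\delta_w}$ and $\|(I-\Pi_Q)\dot Q^\theta\|_\mu\lesssim\sqrt{\delta_Q}$.

The next theorem shows that these square roots cannot be avoided.

**Theorem 3.3 (Unavoidable bias).** There is an absolute constant $c>0$ with the following property. Fix $n\ge1$, numbers $\delta_w,\delta_Q\in[0,1]$, and any algorithm that receives $n$ records. The algorithm may know $\mu$, $\nu_0$, the features and the policy class.

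(a) There is an instance satisfying A–D with absolute constants and $\gamma=1/2$, whose approximation errors are at most $\delta_w$ and $\delta_Q$, on which
$$\mathbb E\|\nabla J(\hat\theta)\|\ge c\big(\delta_w\sqrt{\delta_Q}+\delta_Q\sqrt{\delta_w}\big).$$

(b) Let $m=\lceil\log_2n\rceil+4$. There is an instance satisfying A–C with absolute $G,H,C$, with $1/(1-\gamma)=m$ and $1/v=O(m^2)$, whose ratio error is at most $\delta_w$ and whose value error is zero, on which
$$\mathbb E\|\nabla J(\hat\theta)\|\ge c\,\delta_w.$$

The proofs for this section are in Appendix B.

## 4 Strategy 1: Least-Squares Critics with Tracked Moments

Both strategies use the same actor. For feature maps $\Phi,\Psi$, define the moments

$$
\mathbf m(\theta)=\Big(\langle\Phi,r\rangle,\ \nu_\theta(\Psi),\ \langle\Phi,A_\theta\Psi^\top\rangle,\ \nabla\nu_\theta(\Psi),\ \nabla\langle\Phi,A_\theta\Psi^\top\rangle\Big).
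$$

If $w=\Phi^\top a$ and $Q=\Psi^\top c$, then $\nabla_\theta\mathcal L$ is linear in $\mathbf m(\theta)$, with Lipschitz constant at most $(1+\|a\|)\|c\|$.

Given a record, draw actions from $\pi_\theta$ to form $x'=(s',a')$ and $x_0=(s_0,a_0)$. An unbiased estimate of $\mathbf m(\theta)$ is

$$
Z_\theta=\Big(\Phi(x)\hat r,\ \Psi(x_0),\ \Phi(x)\otimes(\Psi(x)-\gamma\Psi(x')),\ \Psi(x_0)\otimes\psi_\theta(x_0),\ -\gamma\Phi(x)\otimes\Psi(x')\otimes\psi_\theta(x')\Big).
$$

**Algorithm 1 (Actor).** The inputs are $\theta_0$, $\epsilon$, an epoch length $q\le1/\epsilon$ and a batch multiplier $\beta\ge1$. Put $T=\lceil\epsilon^{-2}\rceil$. For $t=0,\dots,T-1$:

1. If $q$ divides $t$, choose $\Phi,\Psi$ for the new epoch. Let $\hat{\mathbf m}_t$ be the average of $Z_{\theta_t}$ over $\lceil\beta\epsilon^{-2}\rceil$ new records.
2. Otherwise, take $\lceil\beta\epsilon^{-1}\rceil$ new records, with actions drawn from $\pi_{\theta_t}$. Let $\hat{\mathbf m}_t$ be $\hat{\mathbf m}_{t-1}$ plus the average of $Z_{\theta_t}-\varrho Z_{\theta_{t-1}}$, where
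$$\varrho=\frac{\pi_{\theta_{t-1}}(a'|s')\,\pi_{\theta_{t-1}}(a_0|s_0)}{\pi_{\theta_t}(a'|s')\,\pi_{\theta_t}(a_0|s_0)}.$$
3. Compute critics $w_t\in\operatorname{span}\Phi$ and $Q_t\in\operatorname{span}\Psi$ from $\hat{\mathbf m}_t$.
4. Let $g_t$ be $\nabla_\theta\mathcal L(\theta_t,w_t,Q_t)/(1-\gamma)$, computed with $\hat{\mathbf m}_t$. Set $\theta_{t+1}=\theta_t+\epsilon g_t/\|g_t\|$, with no move if $g_t=0$.

Output $\hat\theta$ uniformly from $\theta_0,\dots,\theta_{T-1}$.

Variance reduction acts only on the moments. The critics may therefore depend on them discontinuously, which the second strategy requires.

**Lemma 4.1.** Suppose $\|\Phi(x)\|,\|\Psi(x)\|\le D$ for all $x$ and in every epoch, with $D\ge1$. There is $c_0\lesssim1$ such that, for all $t$ and $y>0$,

$$
\Pr\big(\|\hat{\mathbf m}_t-\mathbf m(\theta_t)\|\ge y\epsilon\big)\le2e^{-\beta y^2/(c_0D^4)}. \tag{4}
$$

On every run,

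$$
\frac1T\sum_{t<T}\|\nabla J(\theta_t)\|\le c_0\epsilon+\frac2T\sum_{t<T}\|g_t-\nabla J(\theta_t)\|. \tag{5}
$$

**LS-Track** takes $\Phi=\phi_w$, $\Psi=\phi_Q$, $q=\lfloor1/\epsilon\rfloor$ and $\beta=1$. Its critics are $Q_t=\phi_Q^\top\xi_t$ and $w_t=\phi_w^\top\zeta_t$. The coefficients minimize, over balls of radius $1/v_M$, the estimated versions of

$$
\|M_{\theta_t}\xi-\langle\phi_w,r\rangle\|\qquad\text{and}\qquad\|M_{\theta_t}^\top\zeta-(1-\gamma)\nu_{\theta_t}(\phi_Q)\|. \tag{6}
$$

**Theorem 4.2.** Under Assumptions A–D, LS-Track uses $\lesssim\epsilon^{-3}$ evaluations and

$$
\mathbb E\|\nabla J(\hat\theta)\|\lesssim\epsilon+\delta_w\sqrt{\delta_Q}+\delta_Q\sqrt{\delta_w}.
$$

It performs $\lesssim d\epsilon^{-3}$ arithmetic operations and solves $2T$ ball-constrained least-squares problems of dimension $k_Q$.

The bias matches Theorem 3.3(a). The proofs are in Appendix C.

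## 5 Strategy 2: Critic Completion

When $M_\theta$ is singular, equations (6) need not determine the critics. The full operator $A_\theta$ is still stable, since every function $u$ satisfies

$$
\langle u,A_\theta\operatorname{sign}(u)\rangle\ge(1-\gamma)\,\mathbb E_\mu|u|. \tag{7}
$$

We use a weighted form of (7) to find a few functions that restore stability near an anchor $\bar\theta$. Fix the parameters

$$
L=\lceil\log_2(C/\epsilon)\rceil,\qquad b_j=2^j\epsilon\ \ (0\le j\le L),\qquad K=k_Q+(L+1)k_w,
$$

$$
\bar N=\max\{N\in\mathbb N:2^N\le(1+16C^2N/\epsilon^2)^K\},\qquad \ell=\Big\lceil\frac{4\log(1/\epsilon)}{1-\gamma}\Big\rceil,
$$

$$
R=\frac{36\sqrt K}{1-\gamma},\qquad \rho=\frac1{G\max\{2R\sqrt{\bar N},\ell\}},\qquad B=\frac2{(1-\gamma)\sqrt v}.
$$

Since $\bar N=O(K\log(KC/\epsilon))$, each of $L,K,\bar N,\ell,R,1/\rho,B$ is $\lessapprox1$.

**Algorithm 2: Complete$(\bar\theta,\Phi,\omega,b)$.** Here $\Phi$ has dimension $k\le K$ and norm at most $2C$, $\omega>0$ is a weight function, and $b>0$ is a scale.

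1. Set $\Sigma=\epsilon^2I$, and let $F$ be an empty list of functions.
2. For $i=1,\dots,k$:
   - Let $a$ be $b$ times column $i$ of $\Sigma^{-1/2}$, and let $f=\operatorname{clip}_{[-1,1]}(\Phi^\top a/\omega)$.
   - Let $y$ be the average of $\Phi(x)(f(x)-\gamma f(x'))$ over $\lceil\beta\epsilon^{-2}\rceil$ new records, with $a'\sim\pi_{\bar\theta}$. Put $h=a^\top y$.
   - If $h>b$, append $(b/h)f$ to $F$, add $(b/h)^2yy^\top$ to $\Sigma$, and restart step 2.
3. Return $F$.

Call a run *accurate* if every $y$ is within $\epsilon/(4\sqrt{\bar N})$ of its mean $\langle\Phi,A_{\bar\theta}f\rangle$. Say that $\omega$ has *defect* $\tau\ge0$ if

$$
\gamma\langle\omega,P_{\bar\theta}f\rangle\le\langle\omega,f\rangle+\tau\qquad\text{for all }f:\mathcal X\to[0,1].
$$

**Lemma 5.1 (Completion).** Algorithm 2 returns at most $\bar N$ functions, each bounded by one. Suppose the run is accurate and $\omega$ has defect $\tau$.

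(a) Every $f\in F$ satisfies $\|f\|_\omega^2\le(3b+\tau)/(1-\gamma)$.

(b) Suppose also that $\tau\le b$. Whenever $\|\theta-\bar\theta\|\le\rho$, $\|e\|_\infty\le1$ and $\|e\|_\omega^2\le b$, there is a vector $\alpha$ with
$$\|\alpha\|\le R,\qquad\|\langle\Phi,A_\theta(e-\alpha^\top F)\rangle\|\le R\epsilon.$$

Thus a short list reproduces the Bellman moments of every small bounded function, including the unknown approximation error of $Q^\theta$.

**Algorithm 3 (CC-Track).** Run Algorithm 1 with $q=\lfloor\rho/\epsilon\rfloor$ and the following rules.

*Features for an epoch that starts at $\bar\theta$.*

1. Set $F^w=\text{Complete}(\bar\theta,\phi_w,1,1)$.
2. Estimate the moments of $(\phi_w,F^w)$ at $\bar\theta$ from $\lceil\beta\epsilon^{-2}\rceil$ new records, and apply the ratio rule below. Clip the resulting function to $[\epsilon,C]$ and call it $\omega$.
3. Let $\mathbf 1_j$ be the indicator of $\{b_j\le\omega<2b_j\}$. These sets partition $\mathcal X$. Put
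$$\Phi=(\omega\phi_Q,\ \mathbf 1_0\phi_w,\dots,\mathbf 1_L\phi_w).$$
4. Set $F^j=\text{Complete}(\bar\theta,\Phi,\omega,b_j)$ for $0\le j\le L$, and put $\Psi=(\phi_Q,F^w,F^0,\dots,F^L)$.

*Ratio rule at $\theta$.* Among $w=\phi_w^\top\zeta$ with $\|\zeta\|\le C/\sqrt v$, minimize the estimate of
$$\|\langle w,A_\theta F^w\rangle-(1-\gamma)\nu_\theta(F^w)\|.$$
During the epoch this estimate is available from $\hat{\mathbf m}_t$, because $\phi_w=\sum_j\mathbf 1_j\phi_w$.

*Value rule at $\theta$.* For each $j$, minimize the estimate of $\|\langle\Phi,r-A_\theta Q\rangle\|$ over
$$Q=\phi_Q^\top\xi+\alpha^\top F^j,\qquad\|(\xi,\alpha)\|\le2BR.$$
Return the minimizer for the smallest $j$ whose minimum is at most $4BR\epsilon$. Return zero if there is no such $j$.

### 5.1 Analysis of CC-Track

Each group of features has a separate role. The list $F^w$ identifies the ratio. The block $\omega\phi_Q$ makes the value estimate accurate where the policy has mass. The blocks $\mathbf 1_j\phi_w$ allow the interpolation of Lemma 3.2 to use a different step on each level. Where $\omega$ is small the value estimate may be poor, but the derivative of the ratio is approximated correspondingly better.

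**Theorem 5.2 (Main result).** Under Assumptions A–C, for a sufficiently large $\beta\lessapprox1$, CC-Track uses $\lessapprox\epsilon^{-3}$ evaluations and

$$
\mathbb E\|\nabla J(\hat\theta)\|\lessapprox\epsilon+\delta_w+\delta_Q\sqrt{\delta_w}.
$$

It performs $\lessapprox d\epsilon^{-3}$ arithmetic operations, together with $\lessapprox\epsilon^{-2}$ matrix square roots and ball-constrained least-squares problems of dimension $\lessapprox1$.

The proof is in Appendix D. In particular, $\delta_w=0$ gives exact stationarity for any value features.

To compare with Theorem 3.3, consider $n$ records and instances whose parameters in A–C, including $1/(1-\gamma)$, are polylogarithmic in $n$. Whenever $\delta_w\ge n^{-1/3}$, the two theorems show that the minimax value of $\mathbb E\|\nabla J(\hat\theta)\|$ is $\delta_w+\delta_Q\sqrt{\delta_w}$, up to powers of $\log n$.

## 6 Conclusion

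We determined how the smallest attainable policy gradient depends on the two approximation errors, and we attained it at the rate $\tilde O(\epsilon^{-3})$. Invertibility of the TD matrix is unnecessary for this rate. It improves one term of the bias, from $\delta_w$ to $\delta_w\sqrt{\delta_Q}$.

We have not optimized the polynomial factors, and our lower bounds concern the bias rather than the exponent $3$. Coverage is still required for the whole policy class. Relaxing it, and extending completion to nonlinear classes, are left open.

# Appendix

**Table 1: Comparison of guarantees.**

| Algorithm | Evaluations | Invertibility needed? | Bias |
|---|---|---|---|
| DR-Off-PAC (Xu et al., 2021) | $O(\epsilon^{-4})$ | yes | depends on four learned functions |
| P-SREDA (Huang and Jiang, 2022) | $O(\epsilon^{-3})$ at fixed regularization | yes | $\epsilon_{reg}+\epsilon_{func}+\epsilon_{data}$ |
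| LS-Track | $O(\epsilon^{-3})$ | yes | $O(\delta_w\sqrt{\delta_Q}+\delta_Q\sqrt{\delta_w})$ |
| CC-Track | $\tilde O(\epsilon^{-3})$ | no | $\tilde O(\delta_w+\delta_Q\sqrt{\delta_w})$ |

## A Useful Lemmas

**Lemma A.1 (Pinelis, 1994, Theorem 3.5).** If a martingale in a Hilbert space starts at zero and its increments have norms at most constants $c_i$, then its final value has norm at least $y$ with probability at most $2\exp(-y^2/(2\sum_ic_i^2))$.

We also use the following consequence of Assumption B without further comment. A function $f$ in either linear span has coefficient norm, and hence supremum norm, at most $\|f\|_\mu/\sqrt v$.

**Proof of Property 2.1.** Part (a) consists of the Bellman and flow equations. Part (c) follows from $\|\psi_\theta\|\le G$.

For (b), draw $t\ge0$ with probability $(1-\gamma)\gamma^t$, and then a trajectory $x_0,\dots,x_t$ under $\pi_\theta$. The probability $p_\theta$ of this outcome satisfies $\dot p_\theta=p_\theta S_1$ and $\ddot p_\theta=p_\theta S_2$, where

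$$
|S_1|\le(t+1)G,\qquad|S_2|\le(t+1)^2G^2+(t+1)H. \tag{8}
$$

These bounds are uniform in $\theta$ and have second moments $\lesssim1$, which also justifies termwise differentiation. The claims for $Q^\theta$ and $J$ follow from $(1-\gamma)Q^\theta(x)=\mathbb E[r(x_t)\mid x_0=x]$ and $(1-\gamma)J=\mathbb E\,r(x_t)$.

Finally, $\dot w^\theta(x)=w^\theta(x)\,\mathbb E[S_1\mid x_t=x]$. Jensen's inequality and $w^\theta\le C$ give $\|\dot w^\theta\|_\mu^2\le C\,\mathbb ES_1^2$. The same argument with $S_2$ bounds $\ddot w^\theta$. ∎

## B The Analysis of Bias

**Proof of Lemma 3.1.** Property 2.1(a) gives
$$\mathcal L(\theta,w,Q)-(1-\gamma)J(\theta)=\langle w^\theta-w,A_\theta(Q-Q^\theta)\rangle.$$
Differentiate with $w,Q$ fixed and use $\dot A_\theta=-\gamma\dot P_\theta$. ∎

**Proof of Lemma 3.2.** Put $e(h)=(I-\Pi_w)w^{\theta+hz}$. Then $\|e(h)\|_\mu\le\delta_w$ and $\|e''(h)\|_\mu\lesssim1$ for all $h$. Taylor's theorem gives $\|e'(0)\|_\mu\lesssim\delta_w/h+h$ for every $h>0$. Take the infimum over $h$. The proof for $Q^\theta$ is identical. ∎

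### B.1 Two ingredients for Theorem 3.3

**The policy class.** Let $d=1$, $\mathcal A=\{\pm1\}^2$ and $0<\alpha\le1/4$. In every state use

$$
\pi_\theta(a)=\tfrac14\big(1+\alpha a_1\cos(\theta/\sqrt\alpha)+\alpha a_2\sin(\theta/\sqrt\alpha)\big)\in[\tfrac18,\tfrac38].
$$

Assumption A holds with $G=2$ and $H=5$. Also $\mathbb Ea_1=\alpha\cos(\theta/\sqrt\alpha)$ and $\mathbb Ea_2=\alpha\sin(\theta/\sqrt\alpha)$.

Each construction has a hidden sign $\sigma$ and a return of the form

$$
J_\sigma(\theta)=\text{const}_\sigma+\kappa\alpha\big(\cos(\theta/\sqrt\alpha)+\sigma\sin(\theta/\sqrt\alpha)\big). \tag{9}
$$

Hence $|J_+'|+|J_-'|\ge\kappa\sqrt{2\alpha}$ everywhere. Suppose the data laws for the two signs, averaged over any other hidden choices, are within total variation $1/2$. Integrating against the common part of the two laws shows that, on some instance,

$$
\mathbb E|J'(\hat\theta)|\ge\kappa\sqrt\alpha/3. \tag{10}
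$$

**Hiding classes.** Let $N=16n^2$. States are grouped into known blocks. Each block is either a single state or is split uniformly at random into hidden classes of prescribed sizes, all at least $N$. The initial state is fixed. The law $\mu$ is uniform within each block and over actions. The reward and the next class depend only on the current class and action, and the next state is uniform in its class.

Define the *block data* by replacing each state in the dataset with its block. We claim that if the block data for the two signs are within total variation $1/4$, then the full data are within $1/2$.

Condition on the actions, the rewards and the classes of all $2n$ current and next states. In non-singleton blocks, replace independent sampling within classes by sampling without replacement. This changes the law by at most $2n^2/N=1/8$. After averaging over the partition, the states observed in each such block form a uniform sequence of distinct elements, regardless of their classes. The modified data are therefore a randomized function of the block data, and this function does not depend on $\sigma$. The claim follows.

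### B.2 Proof of Theorem 3.3(a)

Assume $\delta_w,\delta_Q>0$, since otherwise the claimed bound is zero. Let $\gamma=1/2$. There are five blocks, each of $\mu$-mass $1/5$: the initial state $o$, a block $S$ of size $2N$, two states $o_+,o_-$, and an absorbing state $\bot$. The hidden classes of $S$ are given by a balanced labelling $\chi:S\to\{\pm1\}$. Use either of the settings

$$
(\alpha,\ p(a),\ q(a),\ \kappa)=(\delta_w/4,\ a_2,\ \delta_Q,\ \delta_Q/8)\quad\text{or}\quad(\delta_Q/4,\ \delta_w,\ a_2,\ \delta_w/8).
$$

The dynamics are as follows.

- At $(o,a)$, the reward is $1/2+\kappa a_1$. The next state is $s\in S$ with probability $(1+p(a)\chi(s))/(2N)$.
- At $s\in S$, the reward is zero and the next state is $o_{\sigma\chi(s)}$.
- At $(o_\pm,a)$, the reward is $(1\pm q(a))/2$. The next state is $\bot$, where rewards are zero.

Let $\bar p,\bar q$ be the means of $p,q$ under $\pi_\theta$. Then $|\bar p|\le\delta_w$, $|\bar q|\le\delta_Q$ and
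$$J=\tfrac12+\kappa\,\mathbb Ea_1+(1+\sigma\bar p\bar q)/8,$$
which has the form (9).

Let both feature maps be the 20 indicators of (block, action) pairs, so $v=1/20$. Then $M_\theta=(I-\bar P_\theta/2)/20$ for a stochastic matrix $\bar P_\theta$. The inverse of $I-\bar P_\theta/2$ has $\ell_\infty$ operator norm at most 2, hence spectral norm at most $2\sqrt{20}$. So we may take $v_M=1/200$. No transition gives a state more than twice its uniform probability within its block, so both coverage conditions hold with $C=40$.

Approximation errors occur only on $S$, where

$$
w^\theta(s,a)=5\pi_\theta(a)(1+\bar p\chi(s)),\qquad Q^\theta(s,a)=(1+\sigma\bar q\chi(s))/4.
$$

Dropping the terms with $\chi$ costs at most $15\delta_w/(8\sqrt5)\le\delta_w$ and $\delta_Q$, respectively.

In the block data, $S$ leads to $o_+$ and $o_-$ with equal probability for both signs, and nothing else depends on $\sigma$. So (10) applies. The two settings give $\delta_Q\sqrt{\delta_w}/48$ and $\delta_w\sqrt{\delta_Q}/48$. Choose the larger. ∎

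### B.3 Proof of Theorem 3.3(b)

Let $\gamma=1-1/m$ and $\alpha=1/4$. The blocks are the initial state $o$, layers $S_1,\dots,S_m$, and an absorbing state $\bot$ with reward $1/2$. Put $\mu(o)=1/4$ and $\mu(S_h)=2^{-h-1}$, with the remaining mass on $\bot$. Each $S_h$ has $mN$ states and a hidden subset $U_h$ of size $N$. Define

$$
c_h=\tfrac12\big(\gamma(1-2/m)\big)^{m-h}.
$$

Since $m\ge4$, we have $c_h\in[1/128,1/2]$.

In layer $h$ the action is ignored and there are three possible outcomes:

1. reward 1 and a move to $\bot$;
2. reward 0 and a move to $\bot$;
3. reward $1/2$ and a move to a uniform state of $U_{h+1}$.

Define two laws on these outcomes:

$$
\lambda=\big(\tfrac1m,\ \tfrac1m,\ 1-\tfrac2m\big),\qquad \lambda_h=\big(\tfrac12+\sigma c_h,\ \tfrac12-\sigma c_h,\ 0\big).
$$

States in $U_h$ use $\lambda_h$, and all of $S_m$ uses $\lambda_m$. For $h<m$, states in $S_h\setminus U_h$ use the probability vector $(m\lambda-\lambda_h)/(m-1)$.

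Every state in $S_h$ has value $m/2+\sigma c_h$. Indeed, by backward induction the three outcomes have values $m/2+1/2$, $m/2-1/2$ and $m/2+\gamma\sigma c_{h+1}$. Their mean is $m/2+\sigma c_h$ under both $\lambda$ and $\lambda_h$, and hence under any affine combination.

At $(o,a)$, move to a uniform state of $U_1$ with probability $\delta_w(1+a_2)/4$, and otherwise to $\bot$. The reward is $1/2+\kappa a_1$, with $\kappa=\gamma c_1\delta_w/4$. This gives (9).

Both feature maps consist of the eight indicators of $(o,a)$ and $(\bot,a)$, together with two coordinates that equal $(1,c_h)/2$ on $S_h$ and zero elsewhere. They represent every $Q^\theta$ exactly. The first two layers have mass at least $1/8$ each, and $c_2-c_1\ge c_1/m$. The covariance of the last two coordinates thus has determinant $\Omega(m^{-2})$ and trace at most one. Hence $v=\Omega(m^{-2})$.

The ratio $w^\theta$ is supported on $o$, $\bot$ and $U_1$. It is at most 16 on the first two. On $U_1$,

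$$
w^\theta\le\frac{m^{-1}(\delta_w/2)(3/8)/N}{1/(16mN)}=3\delta_w .
$$

So $C=16$ works. Since $\mu(U_1)\le1/16$, approximating $w^\theta$ by zero on the layers costs at most $\delta_w$.

For $h<m$, a uniform state of $S_h$ has outcome law $\lambda$ for either sign. The block data can thus be coupled to agree unless a record starts in $S_m$. This has probability at most $n2^{-m-1}\le1/32$. Now (10) gives $\Omega(\delta_w)$. ∎

## C Missing Proofs for Strategy 1

**Proof of Lemma 4.1.** We have $\|Z_\theta\|\lesssim D^2$ and, on a fixed record with fixed actions, $\|Z_\theta-Z_{\theta'}\|\lesssim D^2\|\theta-\theta'\|$. Also $|\varrho-1|\le e^{2G\epsilon}-1\lesssim\epsilon$. Hence $Z_{\theta_t}-\varrho Z_{\theta_{t-1}}$ has norm $\lesssim D^2\epsilon$. Its conditional mean is $\mathbf m(\theta_t)-\mathbf m(\theta_{t-1})$.

Condition on the history up to the choice of the epoch's features. The tracking error is then a martingale with one increment per record. The squared bounds on its increments sum to

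$$
\lesssim D^4\Big(\frac{\epsilon^2}\beta+q\,\frac{\epsilon^3}\beta\Big)\lesssim\frac{D^4\epsilon^2}\beta .
$$

Lemma A.1 gives (4).

By Property 2.1(b), for some $c'\lesssim1$,

$$
J(\theta_{t+1})-J(\theta_t)\ge\epsilon\|\nabla J(\theta_t)\|-2\epsilon\|g_t-\nabla J(\theta_t)\|-c'\epsilon^2.
$$

This also holds when $g_t=0$. Sum over $t$ and use $0\le J\le1/(1-\gamma)$ to obtain (5). ∎

**Proof of Theorem 4.2.** The occupancy started from $\mu$ dominates $(1-\gamma)\gamma\,\mu P_\theta$. Assumption D and Jensen's inequality therefore give
$$\|\gamma P_\theta f\|_\mu^2\le\frac{C}{1-\gamma}\|f\|_\mu^2.$$
Thus $A_\theta$ and $\gamma\dot P_\theta$ have norm $\lesssim1$ on $L_2(\mu)$.

Fix $t$, and put $\theta=\theta_t$ and $\eta=\|\hat{\mathbf m}_t-\mathbf m(\theta)\|$. The exact solutions of both systems in (6) are feasible. So the computed critics have estimated residuals, and therefore true residuals, $\lesssim\eta$. By Property 2.1(a), this means

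$$
\|\langle\phi_w,A_\theta\Delta_Q\rangle\|\lesssim\eta,\qquad\|\langle\Delta_w,A_\theta\phi_Q\rangle\|\lesssim\eta. \tag{11}
$$

Write $\Pi_QQ^\theta=\phi_Q^\top\xi^*$. Then

$$
M_\theta(\xi_t-\xi^*)=\langle\phi_w,A_\theta\Delta_Q\rangle+\langle\phi_w,A_\theta(I-\Pi_Q)Q^\theta\rangle.
$$

It follows that $\|\Delta_Q\|_\mu\lesssim\delta_Q+\eta$. The transposed argument gives $\|\Delta_w\|_\mu\lesssim\delta_w+\eta$. Both norms, as well as $\delta_w$ and $\delta_Q$, are also $\lesssim1$.

In (3), split $\dot w^\theta$ and $\dot Q^\theta$ into their projections and remainders. The projections have coefficients of norm $\lesssim1$, so they contribute $\lesssim\eta$ by (11). By Lemma 3.2, the remainders contribute
$$\lesssim\sqrt{\delta_w}\,(\delta_Q+\eta)+\sqrt{\delta_Q}\,(\delta_w+\eta).$$
The last term of (3) is $\lesssim\|\Delta_w\|_\mu\|\Delta_Q\|_\mu\lesssim\delta_w\delta_Q+\eta$.

These bounds hold for every unit direction, and using estimated moments in $g_t$ adds $\lesssim\eta$. Therefore

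$$
\|g_t-\nabla J(\theta_t)\|\lesssim\eta+\delta_w\sqrt{\delta_Q}+\delta_Q\sqrt{\delta_w}.
$$

By (4), $\mathbb E\eta\lesssim\epsilon$, and (5) gives the stated bound. There are $O(1/\epsilon)$ epochs, each with $O(\epsilon^{-2})$ records. Each record costs $\lesssim d$ operations. ∎

## D Missing Proofs for Strategy 2

### D.1 Proof of Lemma 5.1

**Termination.** When a function is appended, call $\tilde y=(b/h)y$ its stored vector. Coordinate $i$ of $\Sigma^{-1/2}\tilde y$ equals $a^\top\tilde y/b=1$, so the update at least doubles $\det\Sigma$. Since $b/h<1$, the appended function is bounded by one and $\|\tilde y\|\le4C$. After $N$ additions,
$$2^N\epsilon^{2k}\le\det\Sigma\le(\epsilon^2+16C^2N)^k.$$
Hence $N\le\bar N$, and the run uses at most $K(\bar N+1)$ batches.

**A weighted form of (7).** Write $P=P_{\bar\theta}$ and $A=A_{\bar\theta}$. For a function $u$, define the Huber functional

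$$
H_u(x)=\max_{|p|\le1}\Big\{u(x)p-\tfrac12\omega(x)p^2\Big\},\qquad\mathcal H(u)=\mathbb E_\mu H_u.
$$

The maximizer is $f_u=\operatorname{clip}_{[-1,1]}(u/\omega)$. Since $uf_u\ge\omega f_u^2$, we have $\|f_u\|_\omega^2\le2\mathcal H(u)$.

For $\|e\|_\infty\le1$, the definition gives the pointwise bounds
$$|u||e|\le H_u+\tfrac12\omega e^2,\qquad|u|\,P|e|\le H_u+\tfrac12\omega P(e^2).$$
Taking expectations and applying the defect condition to $e^2$,

$$
\langle|u|,|e|+\gamma P|e|\rangle\le2\mathcal H(u)+\|e\|_\omega^2+\tau/2. \tag{12}
$$

For $e=f_u$ we have the equality $uf_u=H_u+\omega f_u^2/2$, so

$$
\langle u,Af_u\rangle\ge(1-\gamma)\mathcal H(u)+\tfrac12\langle\omega,f_u^2-\gamma P(f_u^2)\rangle\ge(1-\gamma)\mathcal H(u)-\tau/2.
$$

Every vector $a$ tested by the algorithm has $\|a\|\le b/\epsilon$. On an accurate run, $h$ is therefore within $b/2$ of $\langle u,Af_u\rangle$, where $u=\Phi^\top a$. Thus

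$$
(1-\gamma)\mathcal H(u)\le h+(b+\tau)/2. \tag{13}
$$

**Part (a).** If $h>b$, then (13) gives

$$
\|(b/h)f_u\|_\omega^2\le\frac{b^2}{h^2}\cdot\frac{2h+b+\tau}{1-\gamma}\le\frac{3b+\tau}{1-\gamma}.
$$

**Part (b).** Let $\Sigma$ be the final matrix. In the last pass, every test has $h\le b$. By (13), each coordinate $u$ of $b\Sigma^{-1/2}\Phi$ satisfies $\mathcal H(u)\le2b/(1-\gamma)$.

Consider any $f$ with $\|f\|_\infty\le1$ and $\|f\|_\omega^2\le4b/(1-\gamma)$. This includes $e$ and, by (a), every member of $F$. For each coordinate $u$ above, (12) gives $\langle|u|,|f|+\gamma P|f|\rangle\le9b/(1-\gamma)$. Property 2.1(c) gives $|(P_\theta-P)f|\le2G\rho P|f|$. Since $9\sqrt K/(1-\gamma)=R/4$, we obtain

$$
\|\Sigma^{-1/2}\langle\Phi,(A_\theta-A)f\rangle\|\le\frac{G\rho R}2\le\frac1{4\sqrt{\bar N}},\qquad\|\Sigma^{-1/2}\langle\Phi,A_\theta f\rangle\|\le\frac R2. \tag{14}
$$

Let $Y$ have the stored vectors as columns, and put $Y_\theta=\langle\Phi,A_\theta F^\top\rangle$. Accuracy, the bound $\Sigma\succeq\epsilon^2I$ and (14) imply
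$$\|\Sigma^{-1/2}(Y_\theta-Y)\|\le\tfrac14+\tfrac14=\tfrac12.$$

Because $\Sigma=YY^\top+\epsilon^2I$, the matrix $\Sigma^{-1/2}[Y,\ \epsilon I]$ has orthonormal rows. Hence all $k$ singular values of $\Sigma^{-1/2}[Y_\theta,\ \epsilon I]$ are at least $1/2$. The second bound in (14), applied to $e$, now gives a solution of

$$
\langle\Phi,A_\theta e\rangle=Y_\theta\alpha+\epsilon\alpha',\qquad\|(\alpha,\alpha')\|\le R.
$$

This $\alpha$ has the required properties. ∎

### D.2 Proof of Theorem 5.2

We take $\epsilon_0$ small enough that $\epsilon\le\rho$ and $R\epsilon\le(1-\gamma)v/2$.

There are $\lessapprox1/\epsilon$ epochs, and each uses $\lessapprox\beta\epsilon^{-2}$ records. All feature maps have dimension, norm and evaluation cost $\lessapprox1$. This gives the stated costs.

Let $\mathcal E$ be the event that all runs of Algorithm 2 are accurate and that all moment estimates have error at most $\epsilon$, including those used to construct $\omega$. It involves $\lessapprox\epsilon^{-2}$ estimates. Each is based on records drawn after the relevant functions were fixed. By (4), Lemma A.1 and a union bound, some $\beta\lessapprox1$ gives $\Pr(\mathcal E)\ge1-\epsilon$.

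We work on $\mathcal E$. Fix an epoch with anchor $\bar\theta$ and an iterate $\theta=\theta_t$ in it, so that $\|\theta-\bar\theta\|\le\rho$.

**Step 1: the ratio is accurate.** The weight $\omega\equiv1$ has defect one, so Lemma 5.1(b) applies to $F^w$. Put $Y_\theta=\langle\phi_w,A_\theta(F^w)^\top\rangle$.

For $u=\phi_w^\top\zeta$, we have $v\|\zeta\|^2\le\|u\|_\mu^2\le\|\zeta\|\,\mathbb E_\mu|u|$. Combine this with (7), and apply the lemma to $e=\operatorname{sign}(u)$:

$$
(1-\gamma)v\|\zeta\|\le\langle u,A_\theta e\rangle\le R\|Y_\theta^\top\zeta\|+R\epsilon\|\zeta\|.
$$

Thus $\|\zeta\|\lessapprox\|Y_\theta^\top\zeta\|$ for every $\zeta$.

The function $\Pi_ww^\theta$ is feasible for the ratio rule. By Property 2.1(a), its true residual is at most $2\sqrt{\bar N}\delta_w$. Estimated and true residuals differ by $\lessapprox\epsilon$ on the feasible ball, so the minimizer has true residual $\lessapprox\epsilon+\delta_w$. Applying the preceding inequality to the difference of the two coefficient vectors gives

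$$
\|w_t-w^\theta\|_\mu\lessapprox\epsilon+\delta_w. \tag{15}
$$

The same argument applies to the preliminary estimate at $\bar\theta$, and clipping adds at most $\epsilon$ to its error. Hence

$$
\tau:=\epsilon+\delta_w+\|\omega-w^{\bar\theta}\|_\mu\lessapprox\epsilon+\delta_w.
$$

For $0\le f\le1$, we have $\langle w^{\bar\theta},A_{\bar\theta}f\rangle\ge0$ and $|A_{\bar\theta}f|\le1$. It follows that $\omega$ has defect $\tau$. It also has defect $C$, because $\omega\le C$. Put $s=\sqrt{\tau+\delta_Q^2}$.

**Step 2: the value rule stops at a small scale.** Write $\Pi_QQ^\theta=\phi_Q^\top\xi^*$ and $e=(Q^\theta-\Pi_QQ^\theta)/B$. Then
$$\|\xi^*\|\le B/2,\qquad\|e\|_\infty\le1,\qquad\|e\|_\omega^2\le\min\{C,C\delta_Q^2\}.$$

Let $j^*$ be the first index with $b_{j^*}\ge\min\{C,\tau+C\delta_Q^2\}$. It exists because $b_L\ge C$. Since $b_0\le\tau$, we have $b_{j^*}\le2Cs^2$.

Lemma 5.1(b) applies to $F^{j^*}$ and $e$. It yields a function $Q=\phi_Q^\top\xi^*+B\alpha^\top F^{j^*}$ that is feasible for the value rule and has true residual at most $BR\epsilon$. Estimated and true residuals differ by at most $(1+2BR)\epsilon\le3BR\epsilon$ on the feasible ball. The rule therefore selects some $j\le j^*$. Its output $Q_t=\phi_Q^\top\xi_t+\alpha_t^\top F^j$ satisfies

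$$
\|\langle\Phi,A_\theta\Delta_Q\rangle\|\le7BR\epsilon,\qquad\|\Delta_Q\|_\infty\lessapprox1. \tag{16}
$$

By Lemma 5.1(a), also $\|\alpha_t^\top F^j\|_\omega\lessapprox s$.

**Step 3: the value is accurate in the weighted norm.** For any $f$, Jensen's inequality, Property 2.1(c) and the defect condition give
$$\|\gamma P_\theta f\|_\omega^2\le\gamma e^{G\rho}\big(\|f\|_\omega^2+\tau\|f\|_\infty^2\big).$$
Since $G\rho\le(1-\gamma)/72$, this implies

$$
\|\gamma P_\theta f\|_\omega\le\bar\gamma\|f\|_\omega+\sqrt\tau\,\|f\|_\infty,\qquad\bar\gamma=e^{-(1-\gamma)/4}. \tag{17}
$$

Write $\Delta_Q=f_1+f_2$, where $f_1=\phi_Q^\top(\xi_t-\xi^*)$ and $f_2=\alpha_t^\top F^j-Be$. Both have supremum norm $\lessapprox1$, and $\|f_2\|_\omega\lessapprox s$.

The function $\omega f_1$ is a linear combination of the coordinates of $\Phi$, with coefficient norm $\lessapprox1$. So (16) gives $\langle\omega f_1,A_\theta\Delta_Q\rangle\lessapprox\epsilon$. By (17) and the Cauchy–Schwarz inequality,

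$$
(1-\bar\gamma)\|f_1\|_\omega^2\le\langle\omega f_1,A_\theta\Delta_Q\rangle+\|f_1\|_\omega\big(\sqrt\tau\|f_1\|_\infty+\|A_\theta f_2\|_\omega\big)\lessapprox\epsilon+s\|f_1\|_\omega .
$$

As $\epsilon\le s^2$, we get $\|f_1\|_\omega\lessapprox s$. Using (17) again, $\|A_\theta\Delta_Q\|_\omega\lessapprox s$. On every level $j$, therefore,

$$
(b_j+\tau)\|\mathbf 1_jA_\theta\Delta_Q\|_\mu^2\le\|A_\theta\Delta_Q\|_\omega^2+\tau\|A_\theta\Delta_Q\|_\infty^2\lessapprox s^2. \tag{18}
$$

**Step 4: interpolation on each level.** For any parameter $\vartheta$, define the truncated ratio

$$
W^\vartheta(x)=(1-\gamma)\sum_{i<\ell}\gamma^i\,\Pr\nolimits_\vartheta(x_i=x)/\mu(x).
$$

We have $0\le W^\vartheta\le w^\vartheta\le C$ and $\mathbb E_\mu(w^\vartheta-W^\vartheta)=\gamma^\ell\le\epsilon^4$. Put $\delta=\delta_w+\epsilon^2$, and note that $\delta\le\tau$. Then

$$
\|(I-\Pi_w)W^\vartheta\|_\mu\le\delta_w+\sqrt C\epsilon^2\lesssim\delta. \tag{19}
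$$

By (8),

$$
\mathbb E_\mu|\dot w^\theta-\dot W^\theta|\le G\gamma^\ell\big(\ell+\tfrac1{1-\gamma}\big)\lessapprox\epsilon. \tag{20}
$$

Each trajectory contributing to $W^\vartheta$ has at most $\ell$ policy factors, and $G\ell\rho\le1$. For $\|\vartheta-\bar\theta\|\le2\rho$ we thus have $W^\vartheta\le\exp(2)\,w^{\bar\theta}$. By (8), $|\dot W^\vartheta|$ and $|\ddot W^\vartheta|$ are then $\lessapprox w^{\bar\theta}$ pointwise.

Fix a unit direction $z$. For each level, define

$$
h_j=\rho\sqrt{\frac{\delta}{b_j+\tau}}\le\rho,\qquad D_j=\frac{W^{\theta+h_jz}-W^\theta}{h_j}.
$$

Taylor's theorem gives $|D_j|\lessapprox w^{\bar\theta}$ and $|D_j-\dot W^\theta|\lessapprox h_jw^{\bar\theta}$. In particular, $\Pi_wD_j$ has coefficient norm $\lessapprox1$. Since $\|\mathbf 1_jw^{\bar\theta}\|_\mu\le2b_j+\tau$, (19) yields

$$
\|\mathbf 1_j(\dot W^\theta-\Pi_wD_j)\|_\mu\lessapprox h_j(b_j+\tau)+\frac\delta{h_j}\lessapprox\sqrt{\delta(b_j+\tau)}. \tag{21}
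$$

**Step 5: the gradient is accurate.** Decompose

$$
\dot w^\theta=(\dot w^\theta-\dot W^\theta)+\sum_j\mathbf 1_j\Pi_wD_j+\sum_j\mathbf 1_j(\dot W^\theta-\Pi_wD_j),
$$

and pair each part with $A_\theta\Delta_Q$.

- The first part contributes $\lessapprox\epsilon$, by (20) and the supremum bound in (16).
- The second part lies in the span of $\Phi$, with coefficient norm $\lessapprox1$. It contributes $\lessapprox\epsilon$ by (16).
- For the third part, multiply the bounds from (18) and (21) on each level. The factors $b_j+\tau$ cancel, and the total is $\lessapprox(L+1)\sqrt\delta\,s$.

Since $\sqrt\delta\,s\le\tau+\delta_Q(\sqrt{\delta_w}+\epsilon)$, we conclude that

$$
|\langle\dot w^\theta,A_\theta\Delta_Q\rangle|\lessapprox\epsilon+\delta_w+\delta_Q\sqrt{\delta_w}.
$$

The other two terms of (3) pair $\Delta_w$ with functions of supremum norm $\lessapprox1$. By (15), they are $\lessapprox\epsilon+\delta_w$. Using estimated moments in $g_t$ adds $\lessapprox\epsilon$. The event $\mathcal E$ does not depend on $z$, so we may take the supremum over directions:

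$$
\|g_t-\nabla J(\theta_t)\|\lessapprox\epsilon+\delta_w+\delta_Q\sqrt{\delta_w}\qquad\text{for all }t<T.
$$

Apply (5) on $\mathcal E$. The complement of $\mathcal E$ contributes $\lesssim\epsilon$ to the expectation, because $\|\nabla J\|\lesssim1$. This proves the theorem. ∎
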